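# Sharp Variance Asymptotics of Higher-Order Straight-Through Estimators for the Logistic Quantizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The ZGR gradient estimator multiplies the loss derivative at one discrete sample by a weight, and is unbiased for quadratic losses. We determine the variance that any estimator of this form must pay to do better. Our model is the stochastic quantizer with logistic noise, taken without clipping and at a non-integer input. The least variance compatible with unbiasedness for polynomials of degree $d$ is $\Theta(\rho^d/d)$, and we find the leading constant. The base $\rho$ is the reciprocal of an elliptic modulus. It equals $\sqrt6+\sqrt2$ at the initial noise level of the ZGR experiments. As the noise scale $s$ grows, the least variance switches from vanishing to exploding at degree $\frac{\pi^2s}{4}e^{\pi^2s}$. For losses band-limited below the Nyquist frequency, we obtain the optimal variance at small bias up to constant factors. The lower bounds at fixed $s$ need only exponential tails and a non-zero derivative of the expected parity. With stretched-exponential noise, one bounded weight is unbiased for all polynomials.

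## 1 Introduction

Quantized networks can be trained by injecting noise before rounding and minimizing the expected loss (Louizos et al., 2019). The cheapest gradient estimators for this problem keep the discrete sample on the forward pass and rescale the loss derivative on the backward pass. The straight-through estimator (ST; Bengio et al., 2013) is of this kind and is unbiased for linear losses. Anonymous (n.d.) derived ZGR as the cold limit of the Gumbel-Rao estimator and proved it unbiased for quadratic losses. They suggested that this property could guide the design of better estimators.

Later work has followed this route. ReinMax (Liu et al., 2023) reaches second order through Heun's method, and Wang & Bui (2026) study lower-variance alternatives to it. Closest to us, He & Wu (2026) construct for each degree $d$ the weight of least variance, called Fini-$d$, by solving a $d\times d$ Gram system. They show that ReinMax has excess variance on Poisson variables, and that the variance of Poisson Fini-4 diverges at small rates. They also bound the bias in terms of the norm of the weight. To our knowledge, the growth of this norm with $d$ has not been determined for quantizers, and neither has the best trade-off between bias and variance.

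We answer both questions for the logistic quantizer. Table 1 summarizes the results.

**Table 1:** Least variance of the weight, without clipping and at a non-integer input.

| Noise | Requirement | Least variance |
|---|---|---|
| Logistic, fixed scale $s$ | degree $d\to\infty$ | $\Theta(\rho^d/d)$ |
| Logistic, $s\to\infty$ | degree $d\sim\theta\frac{\pi^2s}{4}e^{\pi^2s}$, $\theta>0$ | $\exp(2\pi^2s(\theta-1)+o(s))$ |
| Logistic, fixed $s$ | bias $\varepsilon\to0$, bandwidth $\Omega<\pi$ | $\Theta(\varepsilon^{-\gamma}(\log\frac1\varepsilon)^{-1-\gamma/2})$ |
| Gaussian | degree $d\to\infty$ | superexponential |
| $\propto e^{-\lvert z/s\rvert^\alpha}$, $\alpha<1$ | all degrees at once | finite |

The obstruction is that a polynomial can be small on a grid and exponentially large between its nodes. On a finite uniform grid this was quantified by Coppersmith & Rivlin (1992) and turned into an impossibility theorem by Platte et al. (2011). Kuijlaars (2023) proved the sharp exponential rate by potential theory. Our grid is infinite and weighted, and we need one particular signed functional of the polynomial. We therefore pass to the Fourier domain, where the problem becomes least-norm interpolation on an annulus.

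The tools used there are classical: Blaschke products and contour integrals (Walsh, 1935), and the harmonic-measure exponents of analytic continuation (Demanet & Townsend, 2019; Trefethen, 2020). A link between elliptic functions and hyperbolic-secant weights on a lattice is known from the Stieltjes–Carlitz polynomials (Carlitz, 1960).

## 2 Background

Let $x$ be an integer random variable with probabilities $p_k=p(x{=}k;\eta)$, and let $\dot p_k=\mathrm dp_k/\mathrm d\eta$. For a differentiable loss $\mathcal L\colon\mathbb R\to\mathbb R$ we want to estimate $J_\eta=\sum_k\dot p_k\mathcal L(k)$. We denote the derivatives of the mean and of the expected parity by

$$m=\sum_k k\,\dot p_k,\qquad \Delta=\sum_k(-1)^k\dot p_k .$$

**Quantizer** The stochastic quantizer outputs $x=\lfloor\eta+z\rceil$, where the noise $z$ has density $f$. Summation by parts gives

$$J_\eta=\sum_k f(k+\tfrac12-\eta)\,\big(\mathcal L(k+1)-\mathcal L(k)\big).\tag{1}$$

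The *logistic quantizer* has $f(z)=\frac1{4s}\operatorname{sech}^2\frac z{2s}$, with standard deviation $\pi s/\sqrt3$. Its output ranges over $\mathbb Z$ unless we say that it is clipped.

**Plug-in estimators** A plug-in estimator has the form

$$\hat J_\eta=w\,\mathcal L'(x).\tag{2}$$

The weight $w$ is any square-integrable real random variable whose joint law with $x$ does not depend on $\mathcal L$. We measure its cost by $\mathbb V[w]$, which is the variance of the estimator on the loss $\mathcal L(u)=u$.

**ST, DARN, ZGR** ST has $w=m$. DARN (Gregor et al., 2014), centered at the mean, has $w=(x-\mathbb E[x])\dot p_x/p_x$. ZGR is the average of the two. Straight-through Gumbel-Softmax (Jang et al., 2017) and Gumbel-Rao (Paulus et al., 2021) also have the form (2), at every temperature. REINFORCE and estimators that evaluate the loss at relaxed samples do not.

**Least variance** For $d\ge1$, let $V_d$ be the infimum of $\mathbb V[w]$ over plug-in estimators that are unbiased for all polynomials of degree at most $d$. We set $V_d=\infty$ if there is none. This is the weight variance of Fini-$d$ whenever that estimator is defined.

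## 3 Method

Our results are expressed through one function of the frequency $\omega$:

$$B(\omega)=t(\omega)\prod_{j\ge1}t(2\pi j-\omega)\,t(2\pi j+\omega),\qquad t(\omega)=\tanh\frac{\pi s\omega}2 .\tag{3}$$

Let $h=\frac1{2s}$ and $\beta=B(\pi)$. With $n$ running over the positive odd integers, define

$$\rho=\beta^{-2}=\prod_n\coth^4\frac{n\pi^2s}2,\qquad \kappa=2\pi^2s^2\sum_n\frac{\cosh(n\pi^2s)}{\sinh^2(n\pi^2s)} .\tag{4}$$

All proofs are in Appendix A.

### 3.1 Polynomial Losses

**Theorem 1.** *For the logistic quantizer with any fixed $s>0$ and $\eta\in\mathbb R$, we have $V_d^{1/d}\to\rho$. If $\eta\notin\mathbb Z$, then $\Delta\ne0$ and*

$$\boxed{V_d=(1+o(1))\,\frac{\Delta^2S_d}{2\pi^3\kappa\sinh h}\cdot\frac{\rho^d}d}\tag{5}$$

*as $d\to\infty$. Here $S_d=\sum_{k\in\mathbb Z}\operatorname{sech}\frac{k-\eta+d/2}s$ depends on $d$ only through its parity.*

**Corollary 1.** At standard deviation $1/3$, the initial value in the ZGR quantization experiments, $\rho=\sqrt6+\sqrt2\approx3.86$. At standard deviation $1$, $\rho=\sqrt6-\sqrt2\approx1.035$.

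This variance is paid already on a linear loss, for which ST is exact with zero variance. The lower bound uses little about the logistic law. It needs only the tail condition

$$p_k+|\dot p_k|\le A\,e^{-|k-\eta|/s}\quad\text{for all }k,\qquad \sum_k\dot p_k=0 .\tag{T}$$

**Theorem 2.** *For every law satisfying (T) and every $d\ge1$,*

$$\sqrt{V_d}\ \ge\ \sqrt{\rho^d/d}\;\big(c|\Delta|-C/d\big),$$

*where $c,C>0$ depend only on $s$ and $A$. Moreover, $\liminf V_d^{1/d}\ge\rho$ unless all $\dot p_k$ vanish.*

Quantizers with Gaussian noise and Poisson variables satisfy (T) for every $s$. Since $\rho\to\infty$ as $s\to0$, their $V_d$ grows faster than any exponential.

The logistic quantizer clipped to $\{0,\dots,K-1\}$, with $\eta\in[0,K-1]$, satisfies (T) with $A$ independent of $K$. A number of levels linear in $d$ already suffices to attain (5).

**Proposition 1.** There is a constant $C_s$ such that Theorem 1 remains valid when, for each $d$, the quantizer is clipped to an interval with integer endpoints containing $[\eta-C_sd,\eta+C_sd]$. The constant in (5) is that of the unclipped quantizer.

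### 3.2 Wide Noise

When the noise is wide, ZGR can be improved a great deal. Let

$$d^*(s)=\tfrac14\pi^2s\,e^{\pi^2s}.$$

**Theorem 3.** *Consider the logistic quantizer with fixed $\eta\notin\mathbb Z$. Let $s\to\infty$ and $d/d^*(s)\to\theta\in(0,\infty)$. Then*

$$\log V_d=2\pi^2s\,(\theta-1+o(1)).$$

*In particular, $V_d\to0$ if $\theta<1$ and $V_d\to\infty$ if $\theta>1$. The variance of the ZGR weight tends to a finite positive limit.*

Thus an exponentially high degree is available with less variance than ZGR spends on degree two, and $d^*$ marks where this stops.

### 3.3 Bias-Variance Trade-off

One might hope to avoid the explosion by tolerating a small bias. Let $\mathcal B_\Omega$ be the class of real losses with $\mathcal L'(u)=\int_{[-\Omega,\Omega]}e^{i\omega u}\,\mathrm d\tau(\omega)$, where $\tau$ is a complex measure of total variation at most one. This class contains $\mathcal L(u)=u$. Let $V(\varepsilon)$ be the infimum of $\mathbb V[w]$ over plug-in estimators whose absolute bias on $\mathcal B_\Omega$ is at most $\varepsilon$.

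If $\Omega\ge\pi$, the class contains $\cos(\pi u)/\pi$, whose derivative vanishes at every sample. The worst-case bias is then at least $|\Delta|/\pi$. Below this Nyquist frequency, the bias can be made arbitrarily small at a polynomial cost.

**Theorem 4.** *Fix $s>0$, $\eta\notin\mathbb Z$ and $0<\Omega<\pi$. Let $a=B(\Omega)\in(0,\beta)$ and*

$$\gamma=2\,\frac{E(1)-E(\beta)}{E(\beta)},\qquad E(v)=\int_a^v\frac{\mathrm du}{\sqrt{(u^2-a^2)(1-a^2u^2)}} .$$

*For the logistic quantizer, as $\varepsilon\to0$,*

$$V(\varepsilon)=\Theta\Big(\varepsilon^{-\gamma}\big(\log\tfrac1\varepsilon\big)^{-1-\gamma/2}\Big).$$

*The lower bound holds for every law satisfying (T) with $\Delta\neq0$.*

**Corollary 2.** For the logistic quantizer in Theorem 4, average $N$ independent copies of a plug-in estimator, which may depend on $N$. The optimal worst-case mean squared error on $\mathcal B_\Omega$ is $\Theta(N^{-2/(2+\gamma)}/\log N)$.

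No choice of weights therefore gives such an average the Monte Carlo rate $1/N$.

### 3.4 Heavier Tails

The exponential tail in (T) cannot be weakened to a stretched exponential.

**Proposition 2.** Consider the unclipped quantizer with $f(z)\propto e^{-|z/s|^\alpha}$, where $0<\alpha<1$. For every $\Omega\in(0,\pi)$ there is a weight $w(x)$, bounded uniformly in $x$ and $\eta$, that is unbiased for all polynomials and for all of $\mathcal B_\Omega$.

## 4 Worked Example

The following rounded values illustrate the formulas and are not used in the proofs. Take logistic noise with standard deviation $1/3$ and $\eta=1/2$. The ZGR weight has variance $0.10$. Direct orthogonalization gives $V_2=0$, $V_3=V_4\approx1.3$ and $V_5=V_6\approx12$. The leading term of (5) is about $11$ at $d=5$, $1.2\cdot10^3$ at $d=10$ and $4\cdot10^8$ at $d=20$.

For $\Omega=\pi/2$ we get $a\approx0.363$, $\beta\approx0.509$ and $\gamma\approx1.9$. The optimal mean squared error in Corollary 2 then decays roughly as $N^{-0.51}$.

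## 5 Discussion / Conclusion

For the logistic quantizer, the design principle behind ZGR extends to every degree, and we have found its asymptotic cost. At the initial noise level of the ZGR experiments, each further degree costs on average a factor of almost four. With wide noise, exponentially many degrees cost almost nothing. With heavy enough tails, the cost stays bounded. The noise law thus decides how much a better backward pass can achieve.

The results concern one unit and estimators of the form (2). They are asymptotic and need many quantization levels, so they do not rank estimators on 1- or 2-bit networks. Changing the noise also changes the training objective, and we have not tested it in training. Estimators that use loss values or higher derivatives are outside our analysis.

## References

Anonymous. Cold Rao-Blackwellized straight-through Gumbel-Softmax gradient estimator. Manuscript under double-blind review, n.d.

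Y. Bengio, N. Léonard, and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.

L. Carlitz. Some orthogonal polynomials related to elliptic functions. *Duke Math. J.*, 27, 1960.

D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 23, 1992.

L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 19, 2019.

K. Gregor, I. Danihelka, A. Mnih, C. Blundell, and D. Wierstra. Deep autoregressive networks. In *ICML*, 2014.

D. He and L. Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786, 2026.

A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 9, 1934.

E. Jang, S. Gu, and B. Poole. Categorical reparameterization with Gumbel-softmax. In *ICLR*, 2017.

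A. B. J. Kuijlaars. Extremal polynomials on the $n$-grid. *J. Approx. Theory*, 288, 2023.

L. Liu, C. Dong, X. Liu, B. Yu, and J. Gao. Bridging discrete and backpropagation: Straight-through and beyond. In *NeurIPS*, 2023.

C. Louizos, M. Reisser, T. Blankevoort, E. Gavves, and M. Welling. Relaxed quantization for discretized neural networks. In *ICLR*, 2019.

M. B. Paulus, C. J. Maddison, and A. Krause. Rao-Blackwellizing the straight-through Gumbel-softmax gradient estimator. In *ICLR*, 2021.

R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review*, 53, 2011.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT*, 60, 2020.

J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.

D. Wang and T. D. Bui. Beyond ReinMax: Low-variance gradient estimators for discrete latent variables. arXiv:2603.08257, 2026.

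E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*. Cambridge, 4th edition, 1927.

# A Proofs

We assume (T) in A.1–A.4. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to constant factors.

## A.1 Reduction to Interpolation

Given a weight $w$, let $\mu_k=\mathbb E[w\,\mathbf 1_{x=k}]$. By Cauchy–Schwarz, $\mathbb E[w^2]\ge\sum_{p_k>0}\mu_k^2/p_k$, with equality for $w=\mu_x/p_x$. Define

$$M(\omega)=\sum_k\mu_ke^{i\omega(k-\eta)},\qquad D(\omega)=\sum_k\dot p_ke^{i\omega(k-\eta)},\qquad G(\omega)=\frac{D(\omega)}{i\omega}.$$

By (T), $D$ and $G$ are analytic for $|\operatorname{Im}\omega|<2h$. Also $G(0)=m$ and $|D(\pi)|=|\Delta|$.

For $\mathcal L'(u)=e^{i\omega(u-\eta)}$, the mean of the estimator is $M(\omega)$ and the true gradient is $G(\omega)$. This has two consequences.

- Unbiasedness up to degree $d$ means $M-G=O(\omega^d)$ at zero. To see this, differentiate in $\omega$.
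- The worst-case bias on $\mathcal B_\Omega$ is $\max_{[-\Omega,\Omega]}|M-G|$. It is attained when $\mathcal L'$ is a cosine with a suitable frequency and phase.

Let $\Pi=\{|\operatorname{Re}\omega|\le\pi,\ |\operatorname{Im}\omega|\le h\}$. By *the strip* we mean $\{|\operatorname{Im}\omega|\le h\}$. For a function on the horizontal sides of $\Pi$, let

$$\|\Phi\|^2=\frac1{2\pi}\int_{-\pi}^\pi\big(|\Phi(u+ih)|^2+|\Phi(u-ih)|^2\big)\,\mathrm du .$$

For an integer $n$, put $\Lambda_n=\mathbb Z-\eta+n/2$. Let $H_n$ be the Hilbert space of series $\Phi=\sum_{\nu\in\Lambda_n}c_\nu e^{i\nu\omega}$ with

$$\|\Phi\|^2=\sum_\nu2\cosh(2h\nu)|c_\nu|^2<\infty .$$

Such series are analytic inside the strip and have $L^2$ limits on its boundary. Condition (T) gives $M\in H_0$ and

$$\|M\|^2\le2A\,\mathbb E[w^2].\tag{6}$$

When constructing estimators we may allow complex $\mu$. Indeed, $\overline{G(-\bar\omega)}=G(\omega)$. So replacing $\mu$ by its real part preserves $M-G=O(\omega^d)$ and increases neither $\|M\|$ nor $\max_{[-\Omega,\Omega]}|M-G|$.

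**Lemma A.1.** *For the logistic quantizer,*

$$\sum_k\frac{\mu_k^2}{p_k}=\frac{\|M\|^2}{2\sinh h}+\coth h\sum_k\mu_k^2\ \le\ \frac{1+\cosh h}{2\sinh h}\|M\|^2 .\tag{7}$$

*Moreover, $\Delta=0$ if and only if $\eta\in\mathbb Z$.*

*Proof.* Subtracting two values of the logistic cdf gives

$$p_k=\frac{\sinh h}{\cosh(2h(k-\eta))+\cosh h},\tag{8}$$

and (7) follows.

By (1), $\Delta=-2\sum_k(-1)^kf(k+\frac12-\eta)$. As a function of complex $\eta$, this is odd and elliptic with periods $2$ and $2\pi is$. Modulo periods, its poles are the two double poles $\pm\frac12+\pi is$, so it has exactly four zeros. Oddness and periodicity force zeros at $0$, $1$, $\pi is$ and $1+\pi is$. Hence there are no others. □

**Lemma A.2.** *The function $B$ is odd, real on $\mathbb R$ and analytic for $|\operatorname{Im}\omega|<2h$. Its zeros there are simple and form the set $2\pi\mathbb Z$. Furthermore:*

1. *$B(\omega+2\pi)=-B(\omega)$. We have $|B|<1$ inside the strip and $|B|=1$ on its boundary.*
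2. *The function $b(y)=B(\pi+iy)$ is even and increases strictly from $\beta$ to $1$ on $[0,h]$. Also $(\log b)''(0)=\kappa$.*
3. *$B$ increases strictly on $[-\pi,\pi]$ and takes no value in $[-\beta,\beta]$ elsewhere in $\Pi$.*

*Proof.* The factors of (3) tend to $1$ geometrically and locally uniformly. The opening claims and item 1 follow from the corresponding properties of $t$ and from reindexing. Here we use that $|t|<1$ inside the strip and $|t|=1$ on its boundary.

Pairing conjugate factors gives

$$b(y)=\prod_{n>0\text{ odd}}\frac{\cosh(n\pi^2s)-\cos(\pi sy)}{\cosh(n\pi^2s)+\cos(\pi sy)}.\tag{9}$$

This proves item 2 and the product formula in (4).

For item 3, view $B^2$ as a function of $e^{i\omega}$ on an annulus. It has one double zero and modulus one on the boundary. By Rouché's theorem it takes each value $v^2$, $0\le v<1$, exactly twice. For $v=\beta$, both solutions are at $\omega=\pi$, because $B(\pi+\omega)=B(\pi-\omega)$. For $0<v<\beta$, continuity gives one solution in $(0,\pi)$ and one in $(-\pi,0)$. These are all the solutions, which proves item 3. □

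We now derive the identity behind Theorems 1–4. Fix $n$. For sequences indexed by $\Lambda_n$, let

$$\|c\|_*^2=\sum_\nu\frac{|c_\nu|^2}{2\cosh(2h\nu)}.$$

Let $I_\nu(\Phi)$ be $\frac1{2\pi}\int\Phi e^{-i\nu\omega}\mathrm d\omega$ over the two horizontal sides of $\partial\Pi$, oriented counterclockwise. Define the sequence-valued function

$$g_\nu(y)=e^{-i\pi\nu}e^{\nu y}\,\frac{D(\pi+iy)}{\pi^2+y^2},\qquad |y|<h .$$

Summing geometric series gives

$$\|g(y)\|_*\le|D(\pi+iy)|\Big(2+\frac1{h-|y|}\Big)^{1/2}.\tag{10}$$

Thus $g$ is integrable in the norm $\|\cdot\|_*$. The same estimate for complex $y$ shows that it is analytic near zero.

Suppose $Q$ is analytic and non-zero near $\partial\Pi$, with $Q(\omega+2\pi)=(-1)^nQ(\omega)$. Let $F=G-M_0$, where $M_0\in H_0$ is analytic near the strip. Then for all $M\in H_0$ and $\nu\in\Lambda_n$,

$$\frac1{2\pi}\oint_{\partial\Pi}\frac{F-M}Qe^{-i\nu\omega}\mathrm d\omega=j_\nu+I_\nu\Big(\frac{F-M}Q\Big),\qquad j=\int_{-h}^h\frac{g(y)\,\mathrm dy}{Q(\pi+iy)} .\tag{11}$$

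Contour integrals involving $M$ are understood as limits over rectangles of half-height $h'\uparrow h$.

To verify (11), note that $M$, $M_0$ and $D$ become $2\pi$-periodic after multiplication by $e^{-i\nu\omega}/Q$. The vertical sides therefore cancel for $M$ and $M_0$. For $G=D/(i\omega)$ they leave the factor

$$\frac1{\pi+iy}-\frac1{-\pi+iy}=\frac{2\pi}{\pi^2+y^2},$$

which gives $j_\nu$.

**Lemma A.3.** *Suppose in addition that $Q$ is analytic near the strip and that its zeros in $\Pi$ lie in $(-\pi,\pi)$. Call $M\in H_0$ feasible if $(F-M)/Q$ has no pole in $\Pi$. Then $\|M/Q\|$ attains a minimum $\mathcal N$ over feasible $M$, and*

$$\big|\,\mathcal N-\|j\|_*\big|\le\|F/Q\| .$$

*Proof.* Expand an arbitrary $\Phi\in L^2$ in the functions $e^{i\nu\omega}$, $\nu\in\Lambda_n$, with coefficients $c^+_\nu$ on the top side and $c^-_\nu$ on the bottom side. Then $I_\nu(\Phi)=c_\nu^--c_\nu^+$, and

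$$\min_{c\in\mathbb C}\big(|c^+_\nu-c|^2e^{-2h\nu}+|c^-_\nu-c|^2e^{2h\nu}\big)=\frac{|c^-_\nu-c^+_\nu|^2}{2\cosh(2h\nu)} .$$

Summing over $\nu$ yields

$$\|I(\Phi)\|_*=\operatorname{dist}(\Phi,H_n)\le\|\Phi\| .\tag{12}$$

For feasible $M$, the left side of (11) vanishes. Hence $I(M/Q)=j+I(F/Q)$, and so $\|M/Q\|\ge\|j+I(F/Q)\|_*$.

A feasible $M_1$ exists by Hermite interpolation with $e^{-i\eta\omega}$ times a polynomial in $e^{i\omega}$. Let $\Psi$ be the orthogonal projection of $M_1/Q$ onto $H_n$. Multiplication by $Q$ maps $H_n$ into $H_0$. This holds for finite sums by Laurent expansion, and in general by continuity. Therefore $M_1-Q\Psi$ is feasible, and by (12) it attains the lower bound.

Thus $\mathcal N=\|j+I(F/Q)\|_*$. Applying (12) to $F/Q$ completes the proof. □

## A.2 Polynomial Losses

Take $n=d$, $Q=B^d$ and $F=G$. Feasibility is then unbiasedness up to degree $d$, and $\|M/Q\|=\|M\|$. Lemma A.3 shows that the least norm $\mathcal N_d$ satisfies

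$$\big|\,\mathcal N_d-\|j\|_*\big|\le\|G\|,\qquad j=\int_{-h}^hg(y)\,b(y)^{-d}\,\mathrm dy.\tag{13}$$

We treat even and odd $d$ separately, so that $\Lambda_d$ and $g$ are fixed.

*Proof of Theorem 2.* By Lemma A.2 and Laplace's method,

$$Z_d:=\int_{-h}^hb^{-d}\,\mathrm dy\sim\beta^{-d}\sqrt{\frac{2\pi}{\kappa d}},\qquad\int_{-h}^hy^{2l}b^{-d}\,\mathrm dy\asymp d^{-l}Z_d$$

for each fixed integer $l\ge0$.

Since $b$ is even, we may replace $g$ in (13) by its even part. On $|y|\le h/2$ this part is $g(0)+O(y^2)$. By (10), the remaining range contributes an amount exponentially smaller than $Z_d$. Hence

$$j=Z_d\big(g(0)+O(1/d)\big),\qquad\|g(0)\|_*^2=\frac{\Delta^2S_d}{2\pi^4}.\tag{14}$$

The implied constant, $\|G\|$ and $|m|$ are bounded in terms of $s$ and $A$, and $S_d\ge\operatorname{sech}h$. By (6), $\sqrt{V_d}\ge\mathcal N_d/\sqrt{2A}-|m|$. The additive constants are $O(Z_d/d)$, so the first claim follows.

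Now suppose $\dot p\ne0$, so that $D\not\equiv0$. If the even part of $g$ vanished near zero, we would have $D(\pi+iy)e^{2\nu y}=-D(\pi-iy)$ for all $\nu\in\Lambda_d$. Two different values of $\nu$ would then force $D\equiv0$.

The even part therefore equals $v\,y^{2l}+O(y^{2l+2})$ for some $l\ge0$ and some non-zero sequence $v$. The same argument gives $\|j\|_*\asymp d^{-l}Z_d$, which proves the second claim. □

*Proof of Theorem 1.* The logistic law satisfies (T). Equations (7), (13) and (14) give $V_d\le C\rho^d$. Together with Theorem 2, this shows $V_d^{1/d}\to\rho$.

Let $\eta\notin\mathbb Z$. By Lemma A.1, $\Delta\ne0$, and (13)–(14) give

$$\mathcal N_d^2\sim\frac{\Delta^2S_d}{\pi^3\kappa}\cdot\frac{\rho^d}d .$$

By (7), $V_d+m^2\ge\mathcal N_d^2/(2\sinh h)$. For the matching upper bound, it suffices to show that a minimizer $M_d$ with real coefficients has $\sum_k\mu_k^2=o(\mathcal N_d^2)$.

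The functions $M_d/\mathcal N_d$ have norm one in $H_0$. For $d>l$, their $l$-th derivative at zero is $G^{(l)}(0)/\mathcal N_d$, which tends to zero. Every weak limit point therefore has a zero Taylor series and vanishes. It follows that $\mu_k/\mathcal N_d\to0$ for each $k$. Finally, uniformly in $d$,

$$\sum_{|k-\eta|>R}\mu_k^2/\mathcal N_d^2\le\frac1{2\cosh(2hR)}.$$

Letting $d\to\infty$ and then $R\to\infty$ proves (5). □

*Proof of Corollary 1.* We use three classical facts (Whittaker & Watson, 1927, Chapters XXI–XXII).

- The complementary modulus for the nome $q$ is $k'=\prod_{n>0\text{ odd}}\big(\frac{1-q^n}{1+q^n}\big)^4$.
- Replacing the nome $e^{-\pi u}$ by $e^{-\pi/u}$ exchanges $k$ and $k'$.
- The nome $e^{-\pi\sqrt3}$ has $k=\sin\frac\pi{12}$.

By the first fact, $\rho=1/k'$ for $q=e^{-\pi^2s}$. Standard deviations $1/3$ and $1$ give $q=e^{-\pi/\sqrt3}$ and $q=e^{-\pi\sqrt3}$. The corresponding bases are $1/\sin\frac\pi{12}$ and $1/\cos\frac\pi{12}$. □

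*Proof of Proposition 1.* For either law, Riesz representation gives

$$V_d+m^2=\sup\{J_\eta^2:\ \deg\mathcal L\le d,\ \mathbb E[\mathcal L'(x)^2]=1\},\tag{15}$$

provided the law has at least $d$ support points.

Normalize $\mathcal L$ under the unclipped law. By (8), $|\mathcal L'|\le C^d$ at the $d$ consecutive integers nearest to $\eta$. Lagrange interpolation and the inequality $v^l/l!\le(4/h)^le^{hv/4}$ give

$$|\mathcal L'(u)|\le C^d\,\frac{\big(2(|u-\eta|+d)\big)^{d-1}}{(d-1)!}\le C_1^d\,e^{h|u-\eta|/2},$$

where $C_1\ge1$ depends only on $s$.

Suppose both clipping points are at distance at least $R$ from $\eta$. Clipping moves the tail probabilities to the endpoints and deletes the outer terms of (1). The probabilities and the density decay as $e^{-2h|u-\eta|}$. Hence $\mathbb E[\mathcal L'(x)^2]$, $J_\eta$ and $m$ each change by $O(C_1^{2d}e^{-hR})$.

For $R\ge C_sd$ with $C_s$ large enough, these changes are $o(1)$ uniformly in $\mathcal L$. The supremum in (15) tends to infinity, so it changes by a factor $1+o(1)$. □

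## A.3 Wide Noise

*Proof of Theorem 3.* Here $s\ge1$, $q=e^{-\pi^2s}$, and constants do not depend on $s$ or $d$. Let $P(\omega)=\sum_kp_ke^{i\omega(k-\eta)}$. We apply Lemma A.3 to the centered weight $w-m$, with $F=G-mP$ and $Q=B^d$. By (7),

$$V_d\asymp s\,\mathcal N^2,\qquad\big|\,\mathcal N-\|j\|_*\big|\le\|G-mP\| .\tag{16}$$

We have $p_k=\chi(k-\eta)$, where $\chi$ is $f$ convolved with the indicator of $[-\frac12,\frac12]$. Its Fourier transform is the even function

$$\hat\chi(\omega)=\frac{2\pi s\sin(\omega/2)}{\sinh(\pi s\omega)}.$$

Poisson summation gives, in the strip,

$$P(\omega)=\sum_le^{2\pi il\eta}\hat\chi(\omega+2\pi l),\qquad D(\omega)=\sum_le^{2\pi il\eta}\,i(\omega+2\pi l)\hat\chi(\omega+2\pi l).$$

For $\omega\in\Pi$ and $l\neq0$, we have $|\hat\chi(\omega+2\pi l)|\le Csq^{2|l|-1}$. The term $l=0$ cancels in $G-P$, and $|\omega|\ge h$ on $\partial\Pi$. Thus $|G-P|\le Cs^2q$ on $\partial\Pi$. The maximum principle then gives $|m-1|\le Cs^2q$. Since $|P|\le\mathbb E[e^{h|x-\eta|}]\le C$, we obtain

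$$\|G-mP\|\le Cs^2q .\tag{17}$$

Next, the terms $l=0,-1$ in $D$ and formula (9) give, uniformly for $|y|\le h$,

$$D(\pi+iy)=4\pi^2isq\big(e^{-i\pi sy}-e^{i\pi sy-2\pi i\eta}+O(1/s)\big),$$

$$-\log b(y)=4q\cos(\pi sy)+O(q^3).$$

Let $T=4qd=(\theta+o(1))\pi^2s$, and note that $dq^3\to0$. From (10), $\|j\|_*\le Csqe^T$.

For the lower bound, take $\nu\in\Lambda_d$ with $|\nu|\le\frac12$ and substitute $v=\pi sy$:

$$\|j\|_*\ge c|j_\nu|\ge cq\,\Big|\int_{-\pi/2}^{\pi/2}e^{T\cos v}\big(e^{-iv}-e^{iv-2\pi i\eta}+o(1)\big)\mathrm dv\Big|\ge\frac{cq\,e^T}{\sqrt T}.$$

The last step holds for large $s$, because $e^{T\cos v}$ concentrates at zero and $e^{-2\pi i\eta}\ne1$. Hence $\|j\|_*=q\,e^{T+o(s)}$, which dominates (17). Substituting in (16) proves the formula for $\log V_d$.

For ZGR, write $x=\lfloor\eta+sZ\rceil$ with $Z$ standard logistic. By (8), its weight $\frac12\big(m+(x-\mathbb E[x])\dot p_x/p_x\big)$ converges to $\frac12(1+Z\tanh\frac Z2)$ and is bounded in modulus by $C(1+|Z|)$. The limit is not constant, so dominated convergence gives the last claim. □

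## A.4 Bias-Variance Trade-off

*Proof of Theorem 4.* Let $\varphi$ map the unit disc minus $[-a,a]$ conformally onto an annulus $\{r<|\zeta|<1\}$. Normalize it to preserve the unit circle and fix $1$. It extends analytically across that circle. By uniqueness, it is odd and commutes with conjugation.

The function $\log\varphi$ maps the upper half-disc onto a rectangle. After reflection in the semicircle, it maps the upper half-plane onto a rectangle with prevertices $\pm a,\pm1/a$. By the Schwarz–Christoffel formula, $\log(\varphi(v)/r)$ is a positive multiple of $E(v)$ for $a<v\le1$. So $\lambda=\varphi(\beta)$ satisfies

$$r<\lambda<1,\qquad\lambda^{-2}=(\lambda/r)^\gamma .\tag{18}$$

Let $\psi=\varphi\circ B$. By Lemma A.2, it has the following properties.

- It is analytic on the strip outside the slits $[-\Omega,\Omega]+2\pi\mathbb Z$, and $\psi(\omega+2\pi)=-\psi(\omega)$.
- Its modulus exceeds $r$, tends to $r$ at the slits, and equals $1$ on the boundary of the strip.
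- The positive function $\psi(\pi+iy)=\varphi(b(y))$ has a unique minimum $\lambda$ at $y=0$, which is non-degenerate.

Put $u_n=\lambda^{-n}n^{-1/2}$ and $\varepsilon_n=r^nu_n$. Below, $n$ is large and $\nu\in\Lambda_n$ satisfies $|\nu|\le\frac12$.

*Lower bound.* Suppose the bias is at most $\varepsilon\le1$. Apply (11) with $Q=\psi^n$ and $F=G$. Shrinking the contour onto $[-\Omega,\Omega]$ bounds the modulus of the left side by $2\varepsilon r^{-n}$. Since $\Delta\ne0$, Laplace's method gives $|j_\nu|\ge cu_n$. Using (6), (12) and $|\mathbb E[w]-m|\le\varepsilon$, we get

$$cu_n\le2\varepsilon r^{-n}+C\big(1+\sqrt{\mathbb V[w]}\big).$$

Hence $V(c_1\varepsilon_n)\ge c_1u_n^2$ for some $c_1>0$. This used only (T) and $\Delta\ne0$.

*Upper bound.* Consider $T_n=\varphi^n+r^{2n}\varphi^{-n}$. Its imaginary part is $(1-r^{2n}|\varphi|^{-2n})\operatorname{Im}\varphi^n$, which tends to zero at $[-a,a]$. By Schwarz reflection, $T_n$ is analytic on the whole closed disc. On $[-a,a]$ its modulus is at most $2r^n$. It has no zeros elsewhere in the disc, because $|\varphi|>r$ there.

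Thus $Q=T_n\circ B$ satisfies the hypotheses of Lemma A.3. On $\partial\Pi$ we have $|\psi|\ge\lambda>r$, and so $\frac12\le|Q/\psi^n|\le2$. Laplace's method and (10) yield

$$\|j\|_*+\oint_{\partial\Pi}|Q|^{-1}|\mathrm d\omega|\le Cu_n .$$

Lemma A.3 now provides $M$ with $\|M\|\le Cu_n$ such that $(G-M)/Q$ has no pole in $\Pi$.

To bound the bias at $\omega_0\in[-\Omega,\Omega]$, use the kernel

$$k(\omega)=\frac{i\,e^{-i\nu(\omega-\omega_0)}}{e^{i(\omega-\omega_0)}-1}.$$

Its only pole in $\Pi$ is at $\omega_0$, with residue one. It is bounded on $\partial\Pi$ uniformly in $\omega_0$. Since $Mk/Q$ is periodic, its vertical integrals cancel, and

$$\Big|\frac{G-M}Q(\omega_0)\Big|=\frac1{2\pi}\Big|\oint_{\partial\Pi}\frac{G-M}Q\,k\,\mathrm d\omega\Big|\le C\|M\|+C\oint_{\partial\Pi}\frac{|\mathrm d\omega|}{|Q|}\le Cu_n .$$

Multiplying by $|Q(\omega_0)|\le2r^n$ shows that the bias is at most $C\varepsilon_n$. By (7), $V(C\varepsilon_n)\le Cu_n^2$.

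*Conclusion.* The function $V$ is monotone, $\varepsilon_{n+1}/\varepsilon_n\to r/\lambda<1$, and $u_{n+1}/u_n\to1/\lambda$. The two bounds therefore give $V(\varepsilon)\asymp u_n^2$ whenever $\varepsilon_{n+1}<\varepsilon\le\varepsilon_n$. In that range $n\asymp\log(1/\varepsilon)$, and by (18),

$$u_n^2=\frac{(\varepsilon_n\sqrt n)^{-\gamma}}n\asymp\varepsilon^{-\gamma}\big(\log\tfrac1\varepsilon\big)^{-1-\gamma/2}.\qquad\square$$

*Proof of Corollary 2.* Let $\varepsilon$ be the worst-case bias of the estimator. The class contains $\mathcal L(u)=u$, and all its members satisfy $|\mathcal L'|\le1$. The worst-case mean squared error thus lies between

$$\max\{\varepsilon^2,\ \mathbb V[w]/N\}\quad\text{and}\quad\varepsilon^2+\frac{\mathbb V[w]+(|m|+\varepsilon)^2}N.$$

By Theorem 4, $\varepsilon^2\asymp V(\varepsilon)/N$ when $\varepsilon^2=N^{-2/(2+\gamma)}/\log N$. This choice gives the upper bound. Monotonicity of $V$ gives the lower bound. □

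## A.5 Heavier Tails

*Proof of Proposition 2.* We use the infinite-convolution construction of Ingham (1934). Fix $\alpha'\in(\alpha,1)$ and let $U_j$ be independent and uniform on $[-1,1]$. Let $\xi$ be the indicator of $\{|\omega|\le(\Omega+\pi)/2\}$ convolved with the law of $\delta\sum_{j\ge1}j^{-1/\alpha'}U_j$. For small $\delta>0$, the function $\xi$ equals one on $[-\Omega,\Omega]$ and is supported inside $(-\pi,\pi)$.

Its inverse Fourier transform $\check\xi$ is real. It is a bounded function times the product of the factors $\sin(v_j)/v_j$, where $v_j=\delta j^{-1/\alpha'}u$. All these factors have modulus at most one, and at least $\lfloor(\delta|u|/2)^{\alpha'}\rfloor$ have modulus at most $\frac12$. Hence the numbers $c_n=\int_0^1\check\xi(n-v)\,\mathrm dv$ satisfy $|c_n|\le Ce^{-c|n|^{\alpha'}}$.

These numbers are the Fourier coefficients of $\xi(\omega)\int_0^1e^{i\omega v}\mathrm dv$ on $[-\pi,\pi]$. Therefore

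$$\mathcal L(k+1)-\mathcal L(k)=\sum_nc_n\mathcal L'(k+n)$$

whenever $\mathcal L'(u)=e^{i\omega u}$ with $|\omega|\le\Omega$. Integrating in $\omega$ extends the identity to $\mathcal B_\Omega$. Differentiating at $\omega=0$ extends it to all polynomials.

Substitute this identity in (1). The double sum converges absolutely, and rearranging it shows that the weight

$$w(k)=\frac1{p_k}\sum_nc_n\,f(k-n+\tfrac12-\eta)$$

is unbiased for all these losses. Finally, subadditivity of $|z|^\alpha$ gives

$$f(k-n+\tfrac12-\eta)\le p_k\exp\big(((|n|+1)/s)^\alpha\big).$$

Since $\alpha<\alpha'$, the weight is bounded uniformly in $k$ and $\eta$. □
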